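# Optimal Resilience to Local Data Poisoning Can Require Exponential Communication Under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error bounds for decentralized optimization under data poisoning are proportional to the dissimilarity of the local gradients on a working domain. We determine how large this domain must be when the average objective is $L$-smooth, satisfies the Polyak–Łojasiewicz (PL) inequality with parameter $\mu$, and has a minimizer within distance $D$ of the origin. Let $\kappa(r)$ bound the dissimilarity within distance $r$, and let $0<\theta<1/2$ be the fraction of nodes that can be attacked. Error $O(\theta\kappa(2D)/\mu)$ is achievable with unlimited communication. With fewer than $2^{n-1}$ bits in dimension $n\ge2$, even with unlimited local computation, the radius $2D$ must be replaced by one of order $\min\{D\sqrt{L/\mu},\sqrt{\kappa(2D)D/\mu}\}$, with the error capped at order $D$. Polynomially many bits suffice for a radius of that order. The lower bound assumes that this radius exceeds a large constant multiple of $D$ and that local smoothness constants of $L+\sqrt{L\mu}/\theta$ are allowed. We also obtain nearly matching cost bounds at intermediate radii, analogous bounds for gradient evaluations, and a dichotomy for objectives with a unique minimizer.**

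***Index Terms*—Communication complexity, data poisoning, decentralized optimization, lower bounds.**

## I. Introduction

This article is about the limits of decentralized optimization when an adversary replaces the local functions of some nodes, after which all nodes follow the protocol. For this setting, Mao, Data, Diggavi, and Tabuada [1] proposed the resilient averaging gradient descent (RAGD) algorithm. Its limiting error is $O(\epsilon\kappa/\mu)$ when the attacked weight $\epsilon$ in each neighborhood is bounded away from $1/2$. The guarantee covers both strongly convex and PL objectives.

The constant $\kappa$ bounds the differences between local gradients on a *working domain*. The size of this domain matters, because $\kappa$ grows with it even for quadratic functions with different Hessians. For strongly convex objectives, [1, Remark 5] uses the ball around the minimizer that contains the initial point and the limiting error ball. For PL objectives it leaves the radius unspecified. We ask how small the domain can be for the best possible algorithm.

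### A. Existing Work

The relevant results fall into three groups.

*Error floors:* Heterogeneous data force a nonzero error under attacks [2]. Dissimilarity that grows with the gradient norm also lowers the tolerable fraction of attacked nodes [3]. Matching bounds are known for data poisoning [4], for aggregation rules under decentralized label poisoning [5], and for robust stochastic gradient methods [6]. These works impose their dissimilarity conditions on the whole space, and gradient methods attain the resulting floors.

*PL optimization without attacks:* Gradient descent converges linearly [7], so the lower bounds on oracle calls [8] and communication rounds [9] are polynomial. Its trajectory has length $O(D\sqrt{L/\mu})$ [10], [11], and [11] gives a lower bound of order $D(L/\mu)^{1/4}$ up to logarithms. These path-length bounds are the closest earlier results on the size of a working domain. They concern one particular method and say nothing about achievable error under attacks.

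*Lower-bound techniques:* Hiding a feature in one of many small regions is a classical device [12]. Reductions from set disjointness [13], [14] are standard in distributed optimization [15]. We use both. Here the objective must satisfy the PL inequality everywhere, which makes it easy to minimize in the absence of attacks. The difficulty must therefore come from what the adversary erases.

### B. Our Contributions

Under the assumptions of Section II, we prove the following.

1. For each radius $R\ge2D$, an explicit number $\Lambda(R)$ governs the cost of error $\theta\kappa(R)/\mu$. That order of error is attained at cost $(1+O(\Lambda))^n$ times a polynomial. When $\Lambda$ is large, an error below a small constant multiple of $\min\{D,\theta\kappa(R)/\mu\}$ costs $(\Omega(\Lambda))^{n-1}$.
2. We find $\Lambda$ both for communicated bits and for gradient evaluations. The comparison measures how much unlimited local computation can improve on algorithms such as RAGD.
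3. Uniqueness of the minimizer removes the loss if $\theta\kappa(r)$ stays below a small multiple of $\mu r$. If it exceeds a large multiple at a radius where $\Lambda$ is large, then even error below $D/2$ has exponential cost.

The lower bounds hold on every network in which at least one node can be attacked. They remain valid when the nodes know the set of possible victims. Table I summarizes their consequences.

**TABLE I. Optimal errors for PL objectives, up to absolute constants**

| Limited resource | Radius at which $\kappa$ is measured | Error divided by $D$ when $\kappa(r)=\ell r$ |
|---|---|---|
| None | $D$ | $\theta\ell/\mu$ |
| Communicated bits | $\min\{D\sqrt{L/\mu},\sqrt{\kappa(2D)D/\mu}\}$ | $\theta(\ell/\mu)^{3/2}$ |
| Gradient evaluations | $D\sqrt{L/\mu}$ | $\theta(\ell/\mu)\sqrt{L/\mu}$ |

The last column is capped at $1$ and assumes $\ell\le L/2$. In the last two rows, the radius is assumed to exceed a large constant multiple of $D$. There the lower bound holds below cost $2^{n-1}$, and the upper bound holds at polynomial cost.

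### C. Article Organization

Section II gives the model. The hard instances are built in Section III and the matching algorithm in Section IV. Section V states the main results, Section VI applies them to two examples, and Section VII concludes. Proofs appear in the Appendix.

## II. Preliminaries

### A. Notation

Norms are Euclidean, $\mathcal B(x,r)$ is a closed ball, and $z_+=\max\{z,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants hidden in $O(\cdot)$ are absolute.

A *$b$-net* of a ball is a maximal subset with pairwise distances at least $b$. Every point of the ball lies within distance $b$ of it. By comparing volumes, a $b$-net of a ball of radius $a$ in $\mathbb R^k$ has between $(a/b)^k$ and $(1+2a/b)^k$ points.

### B. Problem Formulation

There are $p\ge3$ nodes with local functions $f_i:\mathbb R^n\to\mathbb R$, where $n\ge2$. Write
$$F=\frac1p\sum_{i=1}^p f_i,$$
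and let $S^*$ and $F^*$ be its set of minimizers and its minimum. The constants $L$ and $\mu$ in [1] refer to the sum and are $p$ times ours.

*Definition 1:* An algorithm *achieves error $e$* if, on every instance, each node outputs a point $x$ that satisfies $\operatorname{dist}(x,S^*)\le e$ with probability at least $5/6$.

Nodes know the network and all parameters of the assumptions below, and they may share randomness. We use two measures of worst-case cost.

*Communication model:* Each node knows the function that it holds completely and has unlimited computing power. The algorithm runs for a fixed positive number of rounds. In each round, every link carries a nonempty self-delimiting binary string. The cost is the total number of bits.

*Gradient model:* Communication, including that of real numbers, is free. A node accesses its function only by evaluating its value and gradient at chosen points. The cost is the total number of evaluations. RAGD belongs to this model.

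### C. Attack Model

As in [1], before the algorithm starts, an adversary selects a set $S_b$ of nodes and replaces their functions by arbitrary differentiable functions. We write $\tilde f_i$ for the function that node $i$ then holds. All nodes execute the algorithm correctly. The target $F$ is the average of the original functions.

### D. Assumptions

*Assumption 1:* The communication graph is strongly connected and has a doubly stochastic weight matrix $(a_{ij})$.

*Assumption 2:* For a given $\epsilon<1/2$, we have $\sum_{i\in S_b}a_{ij}\le\epsilon$ for every $j$.

Let $\theta p$ be the largest cardinality of a set permitted by Assumption 2. Summing over $j$ gives $\theta\le\epsilon$. On the complete graph with uniform weights, $\theta=\lfloor\epsilon p\rfloor/p$.

*Assumption 3:* For a given nondecreasing function $\kappa:[2D,\infty)\to[0,\infty]$ with $\kappa_0:=\kappa(2D)<\infty$,
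$$\|\nabla f_i(x)-\nabla f_j(x)\|\le\kappa(r)\qquad\text{for all } i,j,\quad r\ge2D,\quad \|x\|\le r. \tag{1}$$

Thus $\kappa(r)$ is the dissimilarity constant of [1] for the working domain $\mathcal B(0,r)$.

*Assumption 4:* Each $f_i$ is $L_1$-smooth. The function $F$ is $L$-smooth, has a minimizer in $\mathcal B(0,D)$, and satisfies $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ on $\mathbb R^n$, where $0<\mu\le L$.

The PL inequality implies [7, Theorem 2] that
$$\operatorname{dist}(x,S^*)\le\|\nabla F(x)\|/\mu. \tag{2}$$

The lower bounds, but not the upper bounds, require
$$\theta>0,\qquad L_1\ge L+\sqrt{L\mu}/\theta. \tag{3}$$

Finally, for $R\ge2D$ define
$$\Lambda_g(R)=\frac DR\sqrt{\frac L\mu},\qquad \Lambda_c(R)=\min\Big\{\Lambda_g(R),\ \frac{\kappa_0D}{\mu R^2}\Big\}. \tag{4}$$
The symbol $\Lambda$ means $\Lambda_g(R)$ in the gradient model and $\Lambda_c(R)$ in the communication model.

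## III. Hard Instances

We split the nodes into two groups. The function of each group has many thin trenches, and exactly one trench is common to both. Only the common trench contains a minimizer near the origin. Descent leads far from the origin, where the dissimilarity is larger and the adversary can erase more. We work in normalized units and rescale in Appendix G.

### A. Common Template

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix $0<d\le1/2$ and $0<w\le d/24$. Let $V_+$ be a $2w$-net of the ball in $\mathbb R^{n-1}$ with center $(3d/4,0,\dots,0)$ and radius $d/4$. Set $V_-=-V_+$ and $V=V_+\cup V_-$.

Distinct points of $V$ are at least $2w$ apart, and each $v\in V$ satisfies $\|v\|\le d$ and $|v_1|\ge d/2$. Moreover,
$$M:=|V_+|\ge\big(d/(8w)\big)^{n-1}\ge3. \tag{5}$$

Let $\sigma(z)$ equal $0$ for $z\le0$, $2z^2$ on $[0,\frac12]$, $1-2(1-z)^2$ on $[\frac12,1]$, and $1$ for $z\ge1$. Then $0\le\sigma'\le2$, the derivative $\sigma'$ is $4$-Lipschitz, and $\sigma(z)\le2z^2$. For $X\subseteq V$, define
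$$\phi_X(y)=\sigma\big(\operatorname{dist}(y,X)/w\big),\qquad \phi_\emptyset=1.$$
The open balls of radius $w$ around the points of $V$ are disjoint. Hence $\phi_X$ is $4/w^2$-smooth and $\|\nabla\phi_X\|\le2/w$.

Call $(X,Y)$ *valid* if $X\cap Y$ consists of one point $v$. For such a pair, writing $\rho=\|y-v\|$, we have
$$\phi_X=\phi_Y=\sigma(\rho/w)\ \text{ if }\rho\le w,\qquad \max\{\phi_X,\phi_Y\}=1\ \text{ if }\rho\ge w. \tag{6}$$

Partition the nodes into sets $P_1,P_2$ containing fractions $\alpha_1,\alpha_2\ge1/3$ of them. Given a family of functions $\{G_X\}_{X\subseteq V}$, the *input* $(X,Y)$ assigns $\tilde f_i=G_X$ on $P_1$ and $\tilde f_i=G_Y$ on $P_2$.

Fix a set $B$ of $\theta p$ nodes permitted by Assumption 2. The original functions are $\tilde f_i+H/\theta$ on $B$ and $\tilde f_i$ elsewhere, where $H$ may depend on $v$. The attack erases $H$, and
$$F=\alpha_1G_X+\alpha_2G_Y+H. \tag{7}$$

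Our constructions have the following properties, for an absolute constant $C_0\ge1$ and a parameter $s>0$.

- **(P1)** Each $G_X$ is $C_0/w^2$-smooth, and $\|\nabla G_X-\nabla G_Y\|\le C_0/w$ everywhere. The values and gradients of $G_X$ and $G_\emptyset$ agree wherever $\operatorname{dist}(y,X)\ge w$.
- **(P2)** The function $H$ is $C_0/w$-smooth, vanishes for $t\le1$, and satisfies $\|\nabla H\|\le C_0s$.
- **(P3)** For valid pairs, $F(0,v)=0$ and $0\le F\le C_0\|\nabla F\|^2$ everywhere.

The first lemma says that it is expensive even to learn on which side the common trench lies.

*Lemma 1:* Let (P1) hold. Suppose that, on every valid input, an algorithm has cost at most $q$ and lets a fixed node of $P_1$ find the sign of $v_1$ with probability at least $2/3$. Then $q\ge c_1M$ in either model, where $0<c_1\le1/3$ is absolute. In the gradient model, the hypothesis is needed only for the inputs $X=Y=\{v\}$.

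### B. Instances With Many Minimizers

In the first construction, the minimizers form a distant hyperplane together with a thin spike reaching back to $(0,v)$. The adversary makes the position of the hyperplane uncertain. Define
$$g_X=3-t-3\sigma(t+1)\big(1-\phi_X(y)\big),\qquad G_X=\tfrac12(g_X)_+^2+\tfrac12(t-3)_+^2. \tag{8}$$
Let
$$\eta(z)=\begin{cases}1+z,&z\le1,\\ 3-(3-z)^2/4,&1\le z\le3,\\ 3-3\sigma\big((z-18)/6\big),&z\ge3.\end{cases}$$
For $0<s\le d/8$, set
$$h=s\,\eta\Big(\frac{3-t}s\Big)-3s\Big(1-\sigma\Big(\frac{\rho-w}s\Big)\Big),$$
$$H^0=0,\qquad H^1=\tfrac12h_+^2+\tfrac12(t-3-s)_+^2-\tfrac12(t-3)_+^2. \tag{9}$$
Let $F^0,F^1$ be the corresponding objectives (7). The nodes hold the same functions in both instances.

*Lemma 2:* The family (8), with either $H^0$ or $H^1$, satisfies (P1)–(P3). If $(t,y)$ is at distance less than $s/2$ from the minimizer sets of both $F^0$ and $F^1$, then $y_1v_1>0$.

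### C. Instances With a Unique Minimizer

In the second construction, descent first moves away from the minimizer. A distant funnel then guides it into the common trench, which slopes back to $(0,v)$. The adversary erases the funnel. With $\gamma=w/84$, let
$$W(t)=42\int_t^\infty\min\{(z+2)_+,\,1,\,(3-z)_+/\gamma\}\,dz,$$
$$\psi(\rho)=\int_0^\rho\min\{z/w,\,1,\,(5-z)_+\}\,dz,$$
and define
$$G_X=\tfrac12t^2+\tfrac12(\|y\|-2)_+^2+W(t)\phi_X(y),\qquad H=\sigma(t-1)\psi(\rho). \tag{10}$$

*Lemma 3:* The functions (10) satisfy (P1)–(P3) with $s=1$, and $(0,v)$ is the only minimizer of $F$.

## IV. Restarted Robust Descent Algorithm

### A. Algorithm Description

The restarted robust descent (RRD) algorithm takes a radius $R\ge2D$ with $\kappa(R)<\infty$ and a precision $\delta>0$. It runs descent from several starting points and abandons any run that leaves $\mathcal B(0,R)$. Since all nodes follow the protocol, messages can be flooded through the network, and all nodes maintain the same iterate.

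*Gradient estimates:* For $\|x\|\le R$, put
$$r(x)=\max\{\|x\|,2D\},\qquad \Delta(x)=\max\{8\theta\kappa(r(x)),\delta\}.$$
Node $i$ floods a report $U_i$, which is $\nabla\tilde f_i(x)$ rounded to a grid of mesh $\delta/(64\sqrt n)$. It reports zero if the gradient norm exceeds $\Gamma:=2LR+\kappa(R)$.

Let $\kappa'=\kappa(r(x))+\delta/32$. The nodes select the first index $k$ for which $T=\{i:\|U_i-U_k\|\le\kappa'\}$ has at least $(1-\theta)p$ elements. The estimate $\hat g(x)$ is the mean of the reports in $T$. This filter is a simple relative of minimum-diameter averaging [16].

*Starting points:* Let $Z$ be an $(R/16)\sqrt{\mu/L}$-net of $\mathcal B(0,D)$. If $\Lambda\le1/512$, treat $Z$ as one cell. Otherwise, partition $Z$ into cells according to the nearest point of a $D/(512\Lambda)$-net of $\mathcal B(0,D)$. Each cell $Q$ satisfies $\Lambda\operatorname{diam}Q\le D/256$, and the number of cells is at most
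$$N=\begin{cases}1,&\Lambda\le1/512,\\(1+1024\Lambda)^n,&\text{otherwise.}\end{cases} \tag{11}$$

In the gradient model, each cell contributes one fixed starting point. In the communication model, every node $j$ nominates a minimizer of $\tilde f_j$ in every cell, and all nominees are starting points.

**Algorithm 1: RRD, with $K=\lceil3(L/\mu)\ln(2+LR/\delta)\rceil$.**

For each starting point $x_0$, and for $k=0,\dots,K$:

1. If $\|x_k\|>R$, pass to the next starting point.
2. Compute $\hat g(x_k)$.
3. If $\|\hat g(x_k)\|\le3\Delta(x_k)$, output $x_k$ and stop.
4. Set $x_{k+1}=x_k-\hat g(x_k)/L$.

### B. Performance

Let Assumptions 1–4 hold.

*Lemma 4:* For $\|x\|\le R$, the estimate $\hat g(x)$ exists and $\|\hat g(x)-\nabla F(x)\|\le\Delta(x)$.

*Lemma 5:* Some starting point satisfies $F(x_0)-F^*\le\mu R^2/128$.

*Lemma 6:* A run from such a point stays in $\mathcal B(0,R)$ and produces an output.

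The proof of Lemma 6 adapts the usual path-length argument [10], [11] to inexact gradients.

## V. Tradeoff Between Error and Cost

We now state the main results. They hold in both models, with the same absolute constant $0<c<1$.

**Theorem 1:** Consider the instances satisfying Assumptions 1–4, and let $R\ge2D$.

1. Suppose that (3) holds and $c\Lambda\ge1$. If an algorithm of cost less than $(c\Lambda)^{n-1}$ achieves error $e$, then
$$e\ge c\min\{D,\ \theta\kappa(R)/\mu\}. \tag{12}$$
2. If $\kappa(R)<\infty$, then RRD deterministically gives all nodes the same output, with error at most
$$\max\{32\theta\kappa(R),4\delta\}/\mu. \tag{13}$$
Its cost is at most $N$ times a polynomial in $p$, $n$, $L/\mu$, and $\log(2+\Gamma/\delta)$.

**Theorem 2:** Consider the instances satisfying Assumptions 1–4 in which $F$ has a unique minimizer, and let $R\ge2D$.

1. Suppose that (3) holds, $c\Lambda\ge1$, and $\theta\kappa(R)\ge\mu R/c$. Then every algorithm that achieves an error below $D/2$ has cost at least $(c\Lambda)^{n-1}$.
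2. Suppose that $\kappa(R)<\infty$, that $\theta\kappa(r)\le\mu r/128$ on $[2D,R]$, and that $\delta\le\mu D/8$. Then RRD achieves error $\max\{32\theta\kappa_0,4\delta\}/\mu$ at the cost given in Theorem 1.

The transition between polynomial and exponential cost occurs near the radius
$$R^*=\begin{cases}D\sqrt{L/\mu}&\text{in the gradient model,}\\ \min\big\{D\sqrt{L/\mu},\ \sqrt{\kappa_0D/\mu}\big\}&\text{in the communication model.}\end{cases}$$
Indeed, (4) gives $\Lambda(aR^*)\ge1/a$ for $a\le1$ and $\Lambda(aR^*)\le1/a$ for $a\ge1$. Applying Theorem 1 with $a=c/2$ and $a=512$ yields the following.

*Corollary 1:* Let Assumptions 1–4 and (3) hold, and suppose that $R^*\ge4D/c$. Every error achieved at cost less than $2^{n-1}$ is at least
$$c\min\{D,\ \theta\kappa(cR^*/2)/\mu\}.$$
If $\kappa(512R^*)<\infty$, then error $\max\{32\theta\kappa(512R^*),4\delta\}/\mu$ is achieved at polynomial cost.

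*Remark 1:* With no limit on cost, the infimum of achievable errors has order $\min\{D,\theta\kappa_0/\mu\}$. For the upper bound, take $R=2D$ in (13) or output the origin. For the lower bound, use the standard two-instance argument, as in [2]. Let all nodes hold $\mu\|x\|^2/2$. Either no attack occurred, or a linear term of slope $\min\{\kappa_0,\mu D/\theta\}$ was erased on $B$. The two minimizers are $\min\{D,\theta\kappa_0/\mu\}$ apart.

*Remark 2:* The exponential cost is caused by the attack. If $\theta=0$ and $\kappa$ is finite, RRD with $R=\max\{2D,512R^*\}$ reaches any accuracy at polynomial cost.

## VI. Examples

*Linearly growing dissimilarity:* Let $\kappa(r)=\ell r$, which is the growth produced by differing Hessians. Assume (3) and $8\mu/c^2\le\ell\le L/2$. In the communication model, $R^*=D\sqrt{2\ell/\mu}$.

Corollary 1 with $\delta=\theta\kappa_0$, together with Remark 1 and the option of outputting the origin, gives the last column of Table I. In particular, unlimited communication yields an error well below $D$ for attacked fractions up to order $\mu/\ell$. With fewer than $2^{n-1}$ bits, this is possible only up to order $(\mu/\ell)^{3/2}$.

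*A single working domain:* Let $\kappa(r)=\kappa_0$ for $r\le R_0$ and $\kappa(r)=\infty$ beyond, as in [1]. Assume (3) and $2D\le R_0\le cR^*/4$.

Theorem 1 shows that error $\max\{32\theta\kappa_0,4\delta\}/\mu$ is achievable. With one attacked node among many, this can be arbitrarily small. Nevertheless, Theorem 2 with $R=2R_0$ shows that any error below $D/2$ costs at least $2^{n-1}$, even when the minimizer is unique.

The PL bound in [1, Theorem 1] approaches its limiting error in a number of gradient evaluations independent of $n$. Whenever that limiting error is below $D/2$, the bound therefore cannot hold in all dimensions on a working ball of radius between $2D$ and $(c/4)D\sqrt{L/\mu}$. No other algorithm in the gradient model can attain it there either.

## VII. Conclusion

For PL objectives, the achievable resilience to data poisoning depends on the available resources. We identified, up to absolute constants, the radius at which an efficient algorithm must measure gradient dissimilarity. The two cost bounds in Theorem 1 differ by a factor $2^{O(n)}$ times a polynomial, and we have not optimized the constants. The hard instances are nonconvex, so the lower bounds make no claim about convex objectives.

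## Appendix

All functions in Section III have locally Lipschitz gradients, so smoothness follows from almost-everywhere bounds on their Hessians. We use two elementary bounds. The Hessian of a radial function $f(\rho)$ has norm at most $\max\{|f''|,|f'|/\rho\}$. The Hessian of $\frac12g_+^2$ has norm at most $\|\nabla g\|^2+g_+\|\nabla^2g\|$.

### A. Proof of Lemma 1 in Section III

*Gradient model:* Fix the random bits. Run the algorithm with $G_\emptyset$ at every node, allowing at most $q$ evaluations. Each evaluation point $(t,y)$ satisfies $\|y-v\|<w$ for at most one $v\in V$.

By (P1), for all but at most $q$ choices of $v$, the run on $X=Y=\{v\}$ coincides with this run. Its answer is correct for at most $M$ of those choices. The success probability for uniform $v$ is therefore at most $(M+q)/(2M)$. Averaging over the random bits gives $q\ge M/3$.

*Communication model:* We use the following theorem [13], [14]. Suppose that Alice and Bob hold sets $X_0,Y_0\subseteq\{1,\dots,m\}$ with $|X_0\cap Y_0|\le1$. Any public-coin protocol that decides whether the sets intersect, with error probability at most $1/3$, uses at least $c_2m$ bits in the worst case. Here $c_2>0$ is absolute.

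Take $m=\lfloor M/3\rfloor$. Alice pads $X_0$ to size $m$ using $\{m+1,\dots,2m\}$, and Bob pads $Y_0$ to size $m$ using $\{2m+1,\dots,3m\}$. The intersection is unchanged. With public coins, they draw:

- a uniform sign $\xi$;
- a uniform bijection from $\{1,\dots,M\}$ to $V_\xi$;
- a uniform ordered pair of disjoint $m$-element subsets of $V_{-\xi}$.

Alice forms $X$ from the image of her padded set and the first subset. Bob forms $Y$ from the image of his set and the second subset. They simulate $P_1$ and $P_2$, respectively, exchanging the messages that cross the partition. If this would take more than $q$ bits, they stop and guess $+$.

If $X_0,Y_0$ intersect, then $(X,Y)$ is valid with $v\in V_\xi$, and the guess equals $\xi$ with probability at least $2/3$. If they are disjoint, the restrictions of $(X,Y)$ to $V_+$ and $V_-$ are independent uniform pairs of disjoint $m$-element sets, whichever sign was drawn. The guess is then independent of $\xi$ and equals it with probability at most $1/2$.

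Repeat the experiment $100$ times and compare the fraction of correct guesses with $7/12$. By Hoeffding's inequality, the error probability is at most $e^{-200/144}<1/3$. One more bit announces the decision, so $100q+1\ge c_2m$. Since $q\ge1$ and $m\ge M/6$, the claim follows. ∎

### B. Proof of Lemma 2 in Section III

*Property (P1):* Outside $-1\le t\le3$, we have $G_X=\frac12(t-3)^2$. The same formula, together with its gradient, applies where $\operatorname{dist}(y,X)\ge w$. For $-1\le t\le3$, we have $(g_X)_+\le4$, $\|\nabla g_X\|=O(1/w)$, and $\|\nabla^2g_X\|=O(1/w^2)$. These facts give (P1).

*Property (P2):* The function $\eta$ has a Lipschitz derivative, with $\eta\le3$ and $|\eta'|\le1$. It is nondecreasing up to $18$ and vanishes from $24$ onward. Since $s\le1/16$, the condition $t\le1$ implies $(3-t)/s\ge24$. Hence $h\le0$ and $H^1=0$ there.

Everywhere, $h_+\le3s$, $\|\nabla h\|\le7$, and $\|\nabla^2h\|=O(1/s)$. The last bound uses $\sigma'((\rho-w)/s)\le4\rho/s$. Consequently, $\|\nabla H^1\|\le22s$ and $H^1$ is $O(1)$-smooth.

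*Property (P3):* Put $\tau=3-t$ and
$$m=\alpha_1(g_X)_++\alpha_2(g_Y)_+,\qquad J=\tfrac12\alpha_1(g_X)_+^2+\tfrac12\alpha_2(g_Y)_+^2.$$
Then
$$F^0=J+\tfrac12(t-3)_+^2,\qquad F^1=J+\tfrac12h_+^2+\tfrac12(t-3-s)_+^2.$$
Both functions are nonnegative and vanish at $(0,v)$. Since $\partial_tg_X,\partial_tg_Y\le-1$ and $\alpha_1,\alpha_2\ge1/3$,
$$-\partial_tJ\ge m,\qquad J\le\tfrac32m^2. \tag{14}$$
Also, $J=0$ for $t\ge3$, and (6) gives
$$m\ge\tau_+/3\qquad\text{if }\rho\ge w. \tag{15}$$

Treating $t\le3$ and $t\ge3$ separately, we obtain $F^0\le\frac32(\partial_tF^0)^2$. For $F^1$ there are three cases.

1. If $\tau\le-s$, then $h\le s+\tau\le0$, so $F^1=\frac12(t-3-s)^2=\frac12(\partial_tF^1)^2$.
2. If $-s\le\tau\le s$, then $\eta'(\tau/s)=1$. Thus $-\partial_tF^1\ge m+h_+$, and $F^1\le\frac32(\partial_tF^1)^2$.
3. If $\tau\ge s$, we claim that $h_+\le9m$ and $h_+\eta'(\tau/s)\ge-m/2$. For $\rho\le w$, both hold because $h_+=0$. For $\rho\ge w$, (15) gives $h_+\le3s\le9m$. If in addition $\eta'(\tau/s)<0$, then $\tau\ge18s$, so $h_+\le\tau/6\le m/2$. This proves the claim. It follows that $-\partial_tF^1\ge m/2$ and $F^1\le42m^2\le168(\partial_tF^1)^2$.

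*Location of the minimizers:* By (15), a zero of $F^0$ with $\rho\ge w$ has $t=3$. A zero of $F^1$ with $\rho\ge w+s$ has $\tau\le0$, and hence $h=s+\tau$. The last two terms of $F^1$ then force $t=3+s$.

Suppose that $(t,y)$ is at distance less than $s/2$ from a zero of each function. These zeros are less than $s$ apart, so at least one of them has $\rho<w+s$. Therefore
$$\|y-v\|<w+3s/2<d/2\le|v_1|,$$
which gives $y_1v_1>0$. ∎

### C. Proof of Lemma 3 in Section III

The function $W$ is nonincreasing, with $0\le W\le210$, $|W'|\le42$, and $|W''|=O(1/w)$. Furthermore,
$$W'=-42\ \text{ on }[-1,3-\gamma],\qquad W\ge1\ \text{ for }t\le2,\qquad W\le w/4\ \text{ for }t\ge3-\gamma.$$
We also have $0\le\psi\le5$, $0\le\psi'\le\min\{1,\rho/w\}$, and $|\psi''|\le1/w$. The function $\frac12(\|y\|-2)_+^2$ is $1$-smooth. Properties (P1) and (P2) follow from the product rule.

Write $\phi=\alpha_1\phi_X+\alpha_2\phi_Y$, $u=(\|y\|-2)_+$, and $m=\min\{\rho/w,1\}$. Then
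$$F=\tfrac12t^2+\tfrac12u^2+W(t)\phi(y)+\sigma(t-1)\psi(\rho).$$
By (6), $\phi=\sigma(\rho/w)$ for $\rho\le w$, and $\phi\ge1/3$ for $\rho\ge w/2$. Thus $F\ge0$, with equality only at $(0,v)$.

Let $\partial_\rho$ denote the derivative in the direction $(0,(y-v)/\rho)$. If $u>0$, then $\phi$ is locally constant and
$$\partial_\rho\big(\tfrac12u^2\big)\ge u\,\frac{\|y\|-1/2}{\|y\|+1/2}\ge\frac35u.$$
Since $\psi'\ge0$, we conclude that
$$\|\nabla F\|\ge3u/5\quad\text{everywhere.} \tag{16}$$

Next we show that $\|\nabla F\|\ge m/2$. This is trivial for $\rho=0$, and four cases remain.

1. If $0<\rho\le w/2$, then $\partial_\rho F=4W\rho/w^2+\sigma(t-1)\rho/w\ge m$, because $W(t)\ge1$ or $\sigma(t-1)=1$.
2. If $\rho\ge w/2$ and $t\le-1$, then $\partial_tF=t+W'\phi\le-1$.
3. If $\rho\ge w/2$ and $-1\le t\le3-\gamma$, then $\partial_tF\le3-42/3+2\cdot5=-1$.
4. If $\rho\ge w/2$ and $t\ge3-\gamma$, then $\sigma(t-1)=1$. For $\rho\le w$, we have $\partial_\rho F\ge\psi'=m$. For $w\le\rho\le4$, we have $\partial_\rho F\ge1-(w/4)(2/w)=1/2$. For $\rho\ge4$, we have $u\ge3/2$, and (16) applies.

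Finally, $\phi\le2m^2$ and $\psi\le5m^2$. Hence
$$|t|\le|\partial_tF|+42\phi+2\psi=O(\|\nabla F\|).$$
Together with (16), this gives $F\le\frac12t^2+\frac12u^2+425m^2=O(\|\nabla F\|^2)$, which is (P3). ∎

### D. Proof of Lemma 4 in Section IV

Every original gradient at $x$ has norm at most $\|\nabla F(x)\|+\kappa(R)\le L(R+D)+\kappa(R)\le\Gamma$. Let $Z_i$ be the rounded original gradient of node $i$. It lies within $\delta/64$ of that gradient, so the $Z_i$ are pairwise within $\kappa'$.

We have $U_i=Z_i$ at attack-free nodes. Every attack-free index therefore qualifies as $k$, and $\hat g(x)$ exists.

The selected set $T$ has more than $\theta p$ elements, so it contains an attack-free node $j$. For $i\in T$,
$$\|U_i-Z_i\|\le\|U_i-U_j\|+\|Z_j-Z_i\|\le3\kappa'.$$
At most $\theta p$ of these differences are nonzero. The means of $U_i$ and $Z_i$ over $T$ thus differ by at most $3\kappa'\theta/(1-\theta)\le6\theta\kappa'$. The mean of $Z_i$ over $T$ differs from its mean over all nodes by at most $\theta\kappa'$. Therefore
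$$\|\hat g(x)-\nabla F(x)\|\le7\theta\kappa'+\delta/64\le7\theta\kappa(r(x))+\delta/8\le\Delta(x).\qquad\blacksquare$$

### E. Proof of Lemma 5 in Section IV

Choose $x^*\in S^*\cap\mathcal B(0,D)$ and $z\in Z$ within distance $(R/16)\sqrt{\mu/L}$ of $x^*$. Smoothness gives $F(z)-F^*\le\mu R^2/512$. Let $x_0$ be a starting point in the cell of $z$. In the communication model, take the nominee of an attack-free node $j$.

If $\Lambda=\Lambda_g(R)$, then $\|x_0-z\|\le(R/256)\sqrt{\mu/L}$. Hence $\|x_0-x^*\|\le(R/8)\sqrt{\mu/L}$, and smoothness proves the claim.

Otherwise, we are in the communication model and $\Lambda=\kappa_0D/(\mu R^2)$. The function $F-f_j$ is $\kappa_0$-Lipschitz on $\mathcal B(0,D)$, and $f_j(x_0)\le f_j(z)$. Therefore
$$F(x_0)-F(z)\le\kappa_0\|x_0-z\|\le\mu R^2/256.$$
Adding the bound on $F(z)-F^*$ proves the claim. ∎

### F. Proof of Lemma 6 in Section IV

Write $E_k=F(x_k)-F^*$ and $g_k=\nabla F(x_k)$. Suppose that $x_k\in\mathcal B(0,R)$ is not accepted. Lemma 4 gives $\|g_k\|>2\Delta(x_k)$. Hence $\|\hat g(x_k)-g_k\|\le\|g_k\|/2$ and $\|x_{k+1}-x_k\|\le3\|g_k\|/(2L)$. By smoothness,
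$$E_k-E_{k+1}\ge\frac{\|g_k\|^2-\|\hat g(x_k)-g_k\|^2}{2L}\ge\frac{3\|g_k\|^2}{8L}\ge\frac{\|g_k\|\,\|x_{k+1}-x_k\|}4. \tag{17}$$
Since $\|g_k\|\ge\sqrt{2\mu E_k}$, we obtain
$$\|x_{k+1}-x_k\|\le\frac8{\sqrt{2\mu}}\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$
The steps taken so far thus have total length at most $8\sqrt{E_0/(2\mu)}\le R/2$. As $\|x_0\|\le D\le R/2$, induction shows that the run never leaves the ball.

Inequality (17) also gives $E_k\le(1-3\mu/(4L))^kE_0$. If the run reaches step $K$, then $E_K\le\delta^2/L$. An unaccepted iterate would satisfy $E_K\ge\|g_K\|^2/(2L)>2\delta^2/L$. Hence the run produces an output. ∎

### G. Proof of Theorem 1 in Section V

*Part 1:* Set $C_1=4C_0^2$ and $c=c_1/(16C_1)$. We may assume $\kappa(R)>0$. Choose
$$d=\frac DR,\qquad w=\frac{C_1d}\Lambda,\qquad s=\min\Big\{\frac d8,\ \frac{\theta\kappa(R)}{C_1\mu R}\Big\}.$$
The condition $c\Lambda\ge1$ implies $w\le d/24$. By (4), $w\ge C_1\sqrt{\mu/L}$. In the communication model, we also have $w\ge C_1\mu R/\kappa_0$.

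Take the instances of Lemma 2. Use all valid pairs in the communication model, and only the pairs $X=Y=\{v\}$ in the gradient model. Replace every function $g$ by
$$x\mapsto2C_0\mu R^2g(x/R). \tag{18}$$
The attacked set is $B$ or is empty, so Assumption 2 holds.

We next check Assumption 4. By (P3), the rescaled objective satisfies the PL inequality with parameter $\mu$. Its minimizer $(0,Rv)$ has norm at most $D$. By (P1) and (P2), its smoothness constant is at most $C_1\mu/w^2\le L$. Each original local function has smoothness constant at most
$$L+\frac{C_1\mu}{2w\theta}\le L+\frac{\sqrt{L\mu}}\theta\le L_1.$$

For Assumption 3, the rescaled gradients of $G_X$ and $G_Y$ coincide in the gradient model. In the communication model, they differ by at most $C_1\mu R/(2w)\le\kappa_0/2$. The erased term contributes nothing on $\mathcal B(0,R)$, and at most $C_1\mu Rs/(2\theta)\le\kappa(R)/2$ outside it. Since $\kappa$ is nondecreasing, (1) holds.

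Now suppose that an algorithm achieves an error $e<Rs/2$. It receives the same input on the instances $F^0$ and $F^1$. With probability at least $2/3$, the output of a fixed node of $P_1$ is therefore within $e$ of both minimizer sets. By Lemma 2, this output reveals the sign of $v_1$.

The rescaling (18) is known to the nodes and does not affect cost. Lemma 1 and (5) thus bound the cost from below by
$$c_1M\ge c_1\Big(\frac\Lambda{8C_1}\Big)^{n-1}\ge(c\Lambda)^{n-1}.$$
Every cheaper algorithm has
$$e\ge\frac{Rs}2=\min\Big\{\frac D{16},\ \frac{\theta\kappa(R)}{2C_1\mu}\Big\},$$
which implies (12).

*Part 2:* Lemmas 5 and 6 show that RRD produces an output $x$. Whichever run produced it, Lemma 4 and the acceptance test give $\|\nabla F(x)\|\le4\Delta(x)$. By (2),
$$\operatorname{dist}(x,S^*)\le\max\{32\theta\kappa(r(x)),4\delta\}/\mu. \tag{19}$$
Since $r(x)\le R$, this proves (13).

There are at most $pN$ runs, each with at most $K+1$ estimates. An estimate uses $p$ evaluations and $p$ reports of $O(n\log(2+\sqrt n\,\Gamma/\delta))$ bits each. A nomination uses $O(n\log(2+L/\mu))$ bits, because $|Z|\le(1+16\sqrt{L/\mu})^n$.

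Flooding takes at most $p$ rounds on at most $p^2$ links. Iterates need not be sent, since every node computes them from the same data. Padding to a fixed schedule gives the stated cost. ∎

### H. Proof of Theorem 2 in Section V

*Part 1:* Take the instances of Lemma 3, with the same $d$, $w$, pairs $(X,Y)$, and rescaling as in Appendix G. The verification of the assumptions there used only (P1)–(P3) and $s\le\theta\kappa(R)/(C_1\mu R)$. The latter holds for $s=1$ because $1/c\ge C_1$.

The unique minimizer is $(0,Rv)$, and $|Rv_1|\ge D/2$. An output at distance less than $D/2$ from it reveals the sign of $v_1$. Lemma 1 and (5) again give cost at least $(c\Lambda)^{n-1}$.

*Part 2:* Let $x$ be the output, let $x^*$ be the minimizer, and put $r=r(x)$. The hypotheses and (19) give $\|x-x^*\|\le\max\{r/4,D/2\}=r/4$. Hence
$$\|x\|\le D+r/4\le3r/4<r.$$
By the definition of $r(x)$, this forces $r=2D$. Substituting into (19) completes the proof. ∎
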